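# THE RANDOMIZED COMPETITIVE RATIO OF METRICAL TASK SYSTEMS WITH A BOUNDED RATIO OF RENTAL RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For additive multislope ski rental, Hu and Xu expressed the worst-case randomized competitive ratio through one parameter, the ratio $\rho$ between the largest and the smallest rental rate. We ask the same question when the rates change arbitrarily over time and the switching costs form a metric on $n$ options. This is the metrical task system problem in which the entries of each task differ by a factor of at most $\rho$. We prove that, for all $n\ge2$ and $\rho\ge1$, the optimal randomized competitive ratio on the worst $n$-point metric is
$$\Theta\Big(\min\Big\{\rho,\ \ (\ln n)^{3/2}\sqrt{\ln\big(\mathrm e+\rho/(\ln n)^{3/2}\big)},\ \ (\ln n)^2\Big\}\Big).$$
The adversary is oblivious, an additive constant is allowed, and running time is not restricted. In particular, the bound $O(\log^2 n)$, which is tight for unrestricted tasks, improves to $o(\log^2n)$ on every metric when $\rho=n^{o(1)}$.

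**Mathematics Subject Classification.** 68W27, 68W20.

**Keywords and phrases.** Online algorithms, ski rental, metrical task systems, randomized algorithms, competitive ratio.

## 1. Introduction

In the ski-rental problem a player needs a resource for an unknown length of time and must decide when to stop renting and buy. The optimal randomized competitive ratio is $\mathrm e/(\mathrm e-1)$ [10]. Lotker *et al.* [11] showed that it becomes $\mathrm e/(\mathrm e-1+a)$ when buying only reduces the rent to a fraction $a$ of its former value. They then studied $k+1$ options with rates $r_0>\dots>r_k$ and asked how the ratio depends on the parameters of the slopes [12]. For additive switching costs, Hu and Xu [9] obtained the ratio $\mathrm e/(\mathrm e-1+r_k/r_0)$. The worst case is therefore determined by the single number $\rho=r_0/r_k$. For recent work on non-additive costs, see Meng [13].

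In these models the rates never change. If they may change, and the switching costs form a metric on $n$ options, we obtain the metrical task systems of Borodin *et al.* [3]. Bartal *et al.* [2] gave the first randomized algorithm with a polylogarithmic ratio. Bubeck *et al.* [6] reached $O(\log^2n)$, and further algorithms with this ratio appear in [7, 8]. Bubeck, Coester and Rabani [5] proved that $\Omega(\log^2 n)$ is necessary on some metrics. Their lower bound lets one option be free while another is prohibitively expensive. When the rates available at any moment are within a factor $\rho$ of each other, a player who never moves is $\rho$-competitive. We know of no earlier bound for general metrics that is better than $\min\{\rho,O(\log^2n)\}$.

In this paper we determine the worst-case ratio $R(n,\rho)$, up to absolute constant factors, for all $n$ and $\rho$ (Corollary 4.2). There are three regimes.

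* For $\rho\le(\ln n)^{3/2}$ the ratio is $\Theta(\rho)$. On the worst metric, no algorithm beats standing still by more than a constant factor.
* Above this threshold the ratio grows only like the square root of a logarithm. For example, it is $\Theta\big((\ln n)^{3/2}(\ln\rho)^{1/2}\big)$ for large $n$ and $(\ln n)^2\le\rho\le n$.
* The ratio reaches the order $(\ln n)^2$ only when $\rho=n^{\Omega(1)}$.

The result also has a form for unrestricted tasks. Suppose that the player is forgiven a small fraction $\varepsilon$ of the largest entry of each task. Then the optimal ratio is $\Theta\big((\ln n)^{3/2}\min\{\ln(1/\varepsilon),\ln n\}^{1/2}\big)$ (Corollary 4.3).

Our algorithm samples a near-minimizer of the work function, from coarse scales to fine ones. Deriving a distribution from the work function is an idea of [1, 2]. Entropy at many scales, and the device of charging only one direction of movement in a tree, are used in [6–8]. Like [8], we do not embed the metric into random trees. Our successive quadratic penalties resemble those in the variational principle of Borwein and Preiss [4]. The main new step is a moment inequality for the sampling procedure (Lemma 3.3).

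The lower bound uses the graphs of [5] and the main idea of that paper: two branches race, and the one that falls behind survives. In our construction the branches run simultaneously at slightly different speeds, and the speeds themselves are the rental rates. This makes it possible to truncate the rates. As a special case it gives a short proof of the $\Omega(\log^2n)$ bound of [5] for task systems.

## 2. Problem statement and preliminaries

Let $(X,d)$ be a metric space with $n\ge2$ points and an initial point $x_0$. A *task* is a function $c:X\to[0,\infty)$. It is *$\rho$-bounded* if $0<\max c\le\rho\min c$. On seeing the $i$th task $c_i$, the player moves to a point $x_i$ and pays $d(x_{i-1},x_i)+c_i(x_i)$. We write $\mathrm{OPT}$ for the least offline cost of the task sequence. The additive multislope problem is the case in which $X$ is the set of buying prices on the real line and all tasks are small multiples of $(r_0,\dots,r_k)$.

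A randomized online algorithm is *$\alpha$-competitive* if its expected cost on every fixed sequence is at most $\alpha\,\mathrm{OPT}+\beta$, where $\beta$ does not depend on the sequence. Let $R(n,\rho)$ be the supremum, over all $n$-point metrics, of the optimal competitive ratio for sequences of $\rho$-bounded tasks. Throughout the paper,
$$L=\ln n,\qquad \theta=L^{3/2}.$$
Staying at $x_0$ shows that $R(n,\rho)\le\rho$. The only result on task systems that we use is the theorem of [6] that every $n$-point metric admits an $O(L^2)$-competitive randomized algorithm for arbitrary tasks. We need it only for $\rho>n$.

As in [9, 12], we describe algorithms by profiles. Let the task $c_i$ occupy a time interval $[t_{i-1},t_i]$ of length $\min c_i$, where $t_0=0$. During this interval the rental rates are $r_t=c_i/\min c_i$. All rates lie in $[1,\rho]$, and the total time $T$ satisfies $T\le\mathrm{OPT}$.

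A *profile* is a continuous curve $p(t)$ of probability distributions on $X$ whose restriction to $[0,t_i]$ depends only on $c_1,\dots,c_i$. Its *rental cost* is $\int_0^T\langle p(t),r_t\rangle\,\mathrm dt$. Its *switching cost* is its length in the transportation distance induced by $d$.

Every profile gives an algorithm whose expected cost is at most the sum of these two costs plus $\operatorname{diam}X$. Indeed, for each task choose $t\in[t_{i-1},t_i]$ minimizing $\langle p(t),c_i\rangle$, and pass between the chosen distributions by optimal couplings.

For $K\ge1$, the *work function* of the metric $Kd$ is defined by $W_0(x)=Kd(x_0,x)$ and
$$W_t(x)=\min_{y\in X}\big\{W_{t_{i-1}}(y)+(t-t_{i-1})r_t(y)+Kd(y,x)\big\},\qquad t_{i-1}<t\le t_i. \tag{2.1}$$
It is continuous and piecewise linear in $t$, and $\min W_T\le K\cdot\mathrm{OPT}$. At all but finitely many times, its derivative $f_t(x)$ equals $r_t(y)$ for a minimizer $y$ in (2.1). Hence $1\le f_t\le\rho$, and
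$$f_t(x)\ne r_t(x)\quad\Longrightarrow\quad W_t(x)\ge W_t(y)+Kd(x,y)\ \text{ for some }y\ne x. \tag{2.2}$$

We also use two standard inequalities. For a positive random variable $f$, put $\operatorname{Ent}f=\mathbb E[f\ln(f/\mathbb Ef)]$. By Jensen's inequality, every random variable $Z$ on the same finite probability space satisfies
$$\mathbb E[fZ]\le\operatorname{Ent}f+\mathbb Ef\cdot\ln\mathbb E\,\mathrm e^{Z}. \tag{2.3}$$
If $S$ is a sum of independent nonnegative variables $Z_i$, then $\mathrm e^{-y}\le1-y+y^2/2$ for $y\ge0$, together with Markov's inequality, gives
$$\Pr[S\le\mathbb ES-s]\le\exp\Big(-\frac{s^2}{2\sum_i\mathbb EZ_i^2}\Big),\qquad s>0. \tag{2.4}$$

## 3. A randomized algorithm and its competitive ratio

In this section we define a profile and then bound its cost. Let $\tau_0$ be the smallest nonzero distance in $X$, let $\tau_j=2^j\tau_0$, and let $J\ge0$ be the least index with $\tau_J\ge\operatorname{diam}X$. Put $h_{j,z}(x)=d(x,z)^2/\tau_j$. For $U:X\to\mathbb R$ define
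$$\Psi_0(U)=-\tau_0\ln\sum_{z\in X}\mathrm e^{-U(z)/\tau_0},\qquad
\Psi_j(U)=-\tau_j\ln\sum_{z\in X}\mathrm e^{-\Psi_{j-1}(U+h_{j,z})/\tau_j}\quad(1\le j\le J).$$

These functions determine a random sequence $z_J,\dots,z_0$ of points, which we call the *descent* of $U$. Start with $U_J=U$. For $j=J,\dots,1$, choose $z_j=z$ with probability
$$\exp\big((\Psi_j(U_j)-\Psi_{j-1}(U_j+h_{j,z}))/\tau_j\big),$$
and put $U_{j-1}=U_j+h_{j,z_j}$. Finally choose $z_0=z$ with probability $\exp\big((\Psi_0(U_0)-U_0(z))/\tau_0\big)$.

Let $\mu(U)$ be the distribution of $z_0$. We write $\mathbb E_{j,U}$ for the expectation over a descent that starts at scale $j$ with $U_j=U$.

**Theorem 3.1.** *Let $1\le\rho\le n$, and let $W_t$ be the work function with $K=70\,\theta$. On every $n$-point metric, the profile*
$$p(t)=\mu\big(W_t/\sqrt L\big)$$
*gives a randomized algorithm for $\rho$-bounded tasks with competitive ratio at most*
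$$9000\,\theta\sqrt{\ln(\mathrm e+\rho/\theta)}.$$

The proof uses five lemmas. The first three show that the points of a descent stay close to its endpoint. The last two control the rental cost and the switching cost.

**Lemma 3.2.** *For $0\le j\le J$ the following statements hold.*

(a) *$\Psi_j$ is smooth and concave. Its derivative at $U$ in a direction $f$ is $\mathbb E_{j,U}f(z_0)$.*

(b) *$\min U-2\tau_jL\le\Psi_j(U)\le\min U$.*

(c) *For fixed $\tau\ge\tau_j$, the map $\mathcal N_j(F)=\exp(-\Psi_j(-\tau\ln F)/\tau)$ on positive functions $F$ is monotone, positively homogeneous and subadditive.*

*Proof.* We use induction on $j$. The map $a\mapsto-\tau_j\ln\sum_z\mathrm e^{-a_z/\tau_j}$ is smooth, concave and increasing. This fact and the chain rule give (a).

The value of this map lies between $\min a-\tau_jL$ and $\min a$. Since $h_{j,z}\ge0$, $h_{j,z}(z)=0$ and $\sum_{i\le j}\tau_i\le2\tau_j$, we obtain (b).

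For (c), $\mathcal N_0(F)$ is the $\ell_{\tau/\tau_0}$ norm of $F$. For $j\ge1$, $\mathcal N_j(F)$ is the $\ell_{\tau/\tau_j}$ norm of the vector $\big(\mathcal N_{j-1}(F\mathrm e^{-h_{j,z}/\tau})\big)_{z\in X}$. All these exponents are at least $1$. □

Put $k_{j,z}(x)=\exp(-d(x,z)^2/\tau_j^2)$. We call a function $\ell:X\times X\to\mathbb R$ *admissible at scale $j$* if there is a nonnegative matrix $P$, with $\sum_zP(z',z)=1$ for every $z'$, such that
$$\mathrm e^{\ell(x,z)}k_{j,z}(x)\le\sum_{z'}k_{j,z'}(x)P(z',z)\qquad\text{for all }x,z. \tag{3.1}$$
The identity matrix shows that the zero function is admissible.

**Lemma 3.3.** *Suppose that $\ell_i$ is admissible at scale $i$ for $1\le i\le j$. Then, for all $U,\Delta:X\to\mathbb R$,*
$$\mathbb E_{j,U}\exp\Big(\frac{\Delta(z_0)}{2\tau_j}+\frac12\sum_{i=1}^j\ell_i(z_0,z_i)\Big)\le\exp\Big(\frac{\Psi_j(U)-\Psi_j(U-\Delta)}{2\tau_j}\Big).$$

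*Proof.* For $j=0$ the right side equals $(\mathbb E_{0,U}\,\mathrm e^{\Delta(z_0)/\tau_0})^{1/2}$, so the Cauchy–Schwarz inequality proves the claim.

Let $j\ge1$. Write $q_z=\Pr[z_j=z]$ and $U^z=U+h_{j,z}$. Condition on $z_j=z$ and apply the induction hypothesis to $U^z$ and
$$\Delta'=\tfrac12\big(\Delta+\tau_j\ell_j(\cdot,z)\big).$$
Since $2\tau_{j-1}=\tau_j$, the conditional expectation is at most $\exp\big((\Psi_{j-1}(U^z)-\Psi_{j-1}(U^z-\Delta'))/\tau_j\big)$. By the concavity of $\Psi_{j-1}$, this is at most $\sqrt{a_zb_z}$, where
$$a_z=\exp\frac{\Psi_{j-1}(U^z)-\Psi_{j-1}(U^z-\Delta)}{\tau_j},\qquad
b_z=\exp\frac{\Psi_{j-1}(U^z)-\Psi_{j-1}(U^z-\tau_j\ell_j(\cdot,z))}{\tau_j}.$$

The definition of $\Psi_j$ gives
$$\sum_zq_za_z=\exp\big((\Psi_j(U)-\Psi_j(U-\Delta))/\tau_j\big).$$
Next put $F=\mathrm e^{-U/\tau_j}$, and use Lemma 3.2(c) with $\tau=\tau_j$. By (3.1),
$$\sum_zq_zb_z=\frac{\sum_z\mathcal N_{j-1}\big(F\mathrm e^{\ell_j(\cdot,z)}k_{j,z}\big)}{\sum_z\mathcal N_{j-1}(Fk_{j,z})}
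\le\frac{\sum_{z,z'}P(z',z)\,\mathcal N_{j-1}(Fk_{j,z'})}{\sum_z\mathcal N_{j-1}(Fk_{j,z})}=1.$$
The Cauchy–Schwarz inequality, applied to $\sum_zq_z\sqrt{a_zb_z}$, completes the induction. □

For a complete descent, define
$$D_j=\frac{d(z_0,z_j)}{\tau_j},\qquad Q=\sum_{j=1}^J\Big(D_j+\frac{D_j^2}4\Big).$$
The next bound does not depend on the number $J$ of scales.

**Lemma 3.4.** *The descent of any function $U$ satisfies $\mathbb E\,\mathrm e^{Q/2}\le n^{11}$.*

*Proof.* Fix a scale $j$. Put $\omega(s)=(1+s)\mathrm e^{-s^2/8}$, and let $P(z',z)$ be proportional to $\omega(d(z',z)/\tau_j)$ in each row. Fix $x$ and write $\xi_y=d(x,y)/\tau_j$. For $s=d(z',y)/\tau_j$, the triangle inequality gives
$$\frac{1+\xi_y}{1+\xi_{z'}}\le1+s\le(1+\xi_y)(1+\xi_{z'}),\qquad \frac{\xi_y^2}2-\xi_{z'}^2\le s^2\le2\xi_y^2+2\xi_{z'}^2.$$
We use these inequalities to bound the numerator of $P(z',z)$ from below and its denominator from above. The result is
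$$\sum_{z'}k_{j,z'}(x)P(z',z)\ge(1+\xi_z)\,\mathrm e^{-\xi_z^2/4}\,\frac{B_j(x)}{A_j(x)},$$
where
$$A_j(x)=\sum_y(1+\xi_y)\mathrm e^{-\xi_y^2/16},\qquad B_j(x)=\sum_y\frac{\mathrm e^{-11\xi_y^2/8}}{(1+\xi_y)^2}.$$
Since $1+s\ge\mathrm e^{s-s^2/2}$ for $s\ge0$, the function
$$\ell_j(x,z)=\xi_z+\xi_z^2/4-\ln\big(A_j(x)/B_j(x)\big)$$
is admissible at scale $j$. By Lemma 3.3 with $\Delta=0$, it remains to show that
$$\sum_{j=1}^J\ln\big(A_j(x)/B_j(x)\big)\le22L\qquad\text{for every }x. \tag{3.2}$$

Put $g(s)=\mathrm e^{-s-s^2}$ and $Y(\tau)=\sum_yg(d(x,y)/\tau)$. The function $Y$ is increasing and takes values in $[1,n]$. Comparing terms shows that $B_j(x)\ge Y(\tau_j/2)$. For $s\ge0$ we also have
$$\frac{(1+8s)\mathrm e^{-4s^2}}{g(s)}\le(1+8s)(1+s)\le1+18\Big(\frac s2+\frac{3s^2}4\Big)\le1+18\Big(\frac{g(s/2)}{g(s)}-1\Big).$$
Multiply by $g(s)$, substitute $s=\xi_y/8$, and sum over $y$. With Bernoulli's inequality this gives
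$$A_j(x)\le Y(8\tau_j)+18\big(Y(16\tau_j)-Y(8\tau_j)\big)\le Y(8\tau_j)\Big(\frac{Y(16\tau_j)}{Y(8\tau_j)}\Big)^{18}.$$
Thus
$$\ln\frac{A_j(x)}{B_j(x)}\le\ln\frac{Y(8\tau_j)}{Y(\tau_j/2)}+18\ln\frac{Y(16\tau_j)}{Y(8\tau_j)}.$$
The sum over $j$ telescopes to at most $4L+18L$, which proves (3.2). □

Call $x$ *dominated* in $U$ if $U(x)\ge U(y)+70L\,d(x,y)$ for some $y\ne x$.

**Lemma 3.5.** *For every $U$, the dominated points have total probability at most $1/n$ under $\mu(U)$.*

*Proof.* Fix $j$ and condition on $z_J,\dots,z_{j+1}$. Apply Lemma 3.3 with all $\ell_i=0$ and $\Delta=U_j-\min U_j$. By Lemma 3.2(b), the right side of that lemma is at most $n$. Hence
$$\Pr\big[U_j(z_0)-\min U_j\ge10L\tau_j\big]\le n^{-4}. \tag{3.3}$$

For each dominated point $x$, fix a point $y$ as in the definition, and let $j(x)$ be the largest $j\le J$ with $\tau_j\le d(x,y)$. Suppose that $z_0=x$ and $Q\le28L$. Write $j=j(x)$ and $s=d(x,y)$. Then
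$$\sum_{i>j}\big(h_{i,z_i}(y)-h_{i,z_i}(x)\big)\le\sum_{i>j}\Big(2sD_i+\frac{s^2}{\tau_i}\Big)\le(56L+2)s.$$
Consequently $U_j(x)-U_j(y)\ge(14L-2)s\ge10L\tau_j$, and the event in (3.3) occurs.

There are at most $n$ different indices $j(x)$. Moreover $\Pr[Q>28L]\le n^{-3}$ by Lemma 3.4. The total probability is therefore at most $2n^{-3}\le1/n$. □

To measure movement, we use the tree of all prefixes $v=(z_J,\dots,z_j)$, $0\le j\le J$. Put $z_{J+1}=x_0$ and $\operatorname{len}(v)=d(z_j,z_{j+1})$. Let $\pi_v(U)$ be the probability that the descent of $U$ begins with $v$.

For any function $\varphi$ on $X$, we have $\varphi(z_0)-\varphi(x_0)=\sum_j(\varphi(z_j)-\varphi(z_{j+1}))$. Taking expectations for $1$-Lipschitz $\varphi$ and using Kantorovich duality, we see that the transportation distance between $\mu(U)$ and $\mu(U')$ is at most
$$\sum_v\operatorname{len}(v)\,|\pi_v(U)-\pi_v(U')|. \tag{3.4}$$

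**Lemma 3.6.** *Let $\rho\le n$, $f:X\to[1,\rho]$ and $\bar f=\langle\mu(U),f\rangle$. Let $\dot\pi_v$ be the derivative of $\pi_v$ at $U$ in the direction $f$. Then*
$$\sum_v\operatorname{len}(v)\,(-\dot\pi_v)^+\le60\,\bar f\sqrt{L\ln(\rho/\bar f)}.$$

*Proof.* Put $M_j=\mathbb E[f(z_0)\mid z_J,\dots,z_j]$, and $M_j=\bar f$ for $j>J$. By Lemma 3.2(a), the logarithm of the conditional probability of $z_i$ has derivative $(M_{i+1}-M_i)/\tau_i$. For a prefix $v$ ending at scale $j$, summation by parts gives
$$\frac{\dot\pi_v}{\pi_v}=\sum_{i=j}^J\frac{M_{i+1}-M_i}{\tau_i}=\frac1{\tau_j}\sum_{m\ge1}2^{-m}(M_{j+m}-M_j).$$
With $u_j=d(z_j,z_{j+1})/\tau_j$, it follows that
$$\sum_v\operatorname{len}(v)(-\dot\pi_v)^+\le\sum_{m\ge1}2^{-m}\sum_{j=0}^J\mathbb E\big[u_j(M_j-M_{j+m})^+\big]. \tag{3.5}$$
By the Cauchy–Schwarz inequality, the inner sum is at most
$$\Big(\sum_j\mathbb E[u_j^2M_j]\Big)^{1/2}\Big(\sum_j\mathbb E\,\frac{((M_j-M_{j+m})^+)^2}{M_j}\Big)^{1/2}. \tag{3.6}$$

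Consider the first factor. We have $u_J\le1$ and $u_j\le D_j+2D_{j+1}$ for $j<J$, so $\sum_ju_j^2\le1+36Q$. Also
$$\operatorname{Ent}M_0\le\bar f\ln(\rho/\bar f)\le\bar fL.$$
Inequality (2.3) and Lemma 3.4 therefore give $\mathbb E[M_0Q]\le24L\bar f$. Since $u_j$ is determined by $z_J,\dots,z_j$,
$$\sum_j\mathbb E[u_j^2M_j]=\mathbb E\Big[M_0\sum_ju_j^2\Big]\le(1+864L)\bar f\le900L\bar f.$$

For the second factor we use $((a-b)^+)^2/a\le2(a\ln(a/b)-a+b)$, valid for $a,b>0$. Together with the martingale property of the $M_j$, this bounds the $j$th term by $2(\operatorname{Ent}M_j-\operatorname{Ent}M_{j+m})$. The sum over $j$ is then at most $2m\operatorname{Ent}M_0$.

Thus (3.6) is at most $30\bar f\sqrt{2mL\ln(\rho/\bar f)}$. Since $\sum_m2^{-m}\sqrt{2m}\le2$, the lemma follows from (3.5). □

*Proof of Theorem 3.1.* Put $\bar f_t=\langle p(t),f_t\rangle$, $S=\int_0^T\bar f_t\,\mathrm dt$ and $H=\sqrt{\ln(\mathrm e+\rho/\theta)}\ge1$.

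(i) *Rental cost.* By Lemma 3.2(a), $\bar f_t$ is the derivative of $\sqrt L\,\Psi_J(W_t/\sqrt L)$. Lemma 3.2(b) now gives
$$S\le\min W_T+2\tau_J\theta\le70\,\theta\,\mathrm{OPT}+2\tau_J\theta. \tag{3.7}$$
By (2.2), a point with $f_t(x)\ne r_t(x)$ is dominated in $W_t/\sqrt L$. Lemma 3.5 therefore bounds the rental cost by $S+\rho T/n\le S+T$.

(ii) *Switching cost.* Let $\dot\pi_v$ now denote the time derivative of $\pi_v(W_t/\sqrt L)$. The quantity $\sum_v\operatorname{len}(v)\pi_v$ always lies between $0$ and $\beta=(J+1)\operatorname{diam}X$. By (3.4) and the identity $|a|=a+2(-a)^+$, the switching cost is at most
$$\beta+2\int_0^T\sum_v\operatorname{len}(v)(-\dot\pi_v)^+\,\mathrm dt\le\beta+120\int_0^T\bar f_t\sqrt{\ln(\rho/\bar f_t)}\,\mathrm dt.$$
Here we used Lemma 3.6 and the fact that $W_t/\sqrt L$ moves in the direction $f_t/\sqrt L$. For $0<y\le\rho$,
$$y\sqrt{\ln(\rho/y)}\le yH+y\sqrt{(\ln(\theta/y))^+}\le yH+\theta.$$
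The switching cost is thus at most $\beta+120(HS+\theta T)$.

(iii) *Total cost.* Add the two bounds, and use (3.7) and $T\le\mathrm{OPT}$. The coefficient of $\mathrm{OPT}$ is at most
$$70\theta+1+8400\,\theta H+120\,\theta\le9000\,\theta H.$$
The remaining terms do not depend on the task sequence. □

## 4. A matching lower bound

In this section we construct a random task sequence that is hard for every online algorithm, and then combine the two bounds.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. If $w\ge4$ is an integer, $n\ge6^w$, $1\le\eta\le w/4$ and $\rho\ge1$, then*
$$R(n,\rho)\ge c\min\big\{w^{3/2}\eta^{1/2},\ \rho\,\mathrm e^{-\eta}\big\}.$$

*Proof.* Put
$$\delta=\sqrt{\eta/w}\le\tfrac12,\qquad B=\mathrm e^\eta,\qquad m=100\,(w/\delta)^{1/3},\qquad C_j=(1+j/m)^3.$$
For $1\le j\le w$, put
$$b_j=\tfrac12\,3^{j-1}C_{j-1},\qquad N_j=\Big\lceil\frac{\delta(m+j-1)}{100}\Big\rceil^2,\qquad a_j=\frac{b_j}{N_j}.$$
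Since $\delta m=100\eta^{1/3}\ge100$, we have
$$\frac{\delta(m+j-1)}{100}\le\sqrt{N_j}\le\frac{\delta(m+j-1)}{50}. \tag{4.1}$$
Moreover $\delta m^3\ge10^4\max\{m,w\}$. Hence
$$\delta a_j\le3^{j-1}\,\frac{5000(m+j-1)}{\delta m^3}\le3^{j-1}. \tag{4.2}$$

(i) *The metric.* Let $G_0$ be a single edge, whose ends are its first and last terminals. The graph $G_j$ consists of two chains, called the sides $+$ and $-$, each made of three copies of $G_{j-1}$ in series. The chains share their two ends, which are the terminals of $G_j$. Thus $G_j$ has two *middle* copies and four *outer* copies of $G_{j-1}$, and its terminals are at distance $3^j$.

The graph $G_w$ has at most $6^w$ vertices. Attach pendant vertices to its first terminal until there are $n$ vertices, and let $d$ be the graph distance.

Let $\Gamma$ be one of the copies of $G_j$ in this construction, with $j\ge1$. On its side $\pm$, put
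$$\chi_\Gamma(x)=\pm\min\big\{1,\ 3^{1-j}\,d(x,\text{terminals of }\Gamma)\big\},$$
and put $\chi_\Gamma=0$ outside $\Gamma$. This function equals $\pm1$ on the middle copies. It changes by at most $3^{1-j}$ along an edge of an outer copy, and it is constant along every other edge.

(ii) *The tasks.* We define a tree of *runs*. The root has level $w$. A run of level $j\ge1$ has four children of level $j-1$: the first child, the two middle children $+$ and $-$, and the last child.

Each run of level $j$ has a *region*, which is a set of copies of $G_j$. The region of the root is $\{G_w\}$. From every copy in the region of a run, the first child receives the first copies on both sides, and the last child receives the last copies on both sides. The child $\pm$ receives the middle copy on side $\pm$. For a run $u$ of positive level, let $\chi_u$ be the sum of the functions $\chi_\Gamma$ over its region. These functions have disjoint supports.

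Every run has a clock, and the clock of the root shows real time. A run of level $0$ ends after one unit on its clock. A run $u$ of level $j\ge1$ passes through four stages.

1. Its first child runs until it ends, at the clock speed of $u$.
2. The two middle children start, and $u$ holds a *race* of $N_j$ *rounds*. Each round lasts $a_j$ units on the clock of $u$ and has an independent uniform sign $\sigma\in\{-1,1\}$. During that round, the clock speed of the child $\pm$ is $1\pm\delta\sigma$ times that of $u$. If a child ends during the race, its clock keeps running but nothing more happens in it.
3. After the race, the middle child whose clock shows less is the *survivor*; ties go to $+$. The other child is discarded together with its descendants. If the survivor has not ended, it continues at the clock speed of $u$ until it does.
4. The last child runs until it ends, at the clock speed of $u$. Then $u$ ends.

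A run is *live* if it has started and has neither ended nor been discarded. Let $s_u(t)$ be the clock speed of $u$ relative to real time. Let $\mathcal R(t)$ be the set of live runs that are holding a race at time $t$, and let $\sigma_u(t)$ be the current sign of $u\in\mathcal R(t)$. Put
$$v_t(x)=1+\delta\sum_{u\in\mathcal R(t)}\sigma_u(t)s_u(t)\chi_u(x).$$
Until the root ends, the rental rate at $x$ is
$$\max\big\{B/\rho,\ \min\{v_t(x),B\}\big\}.$$
Let $0=t_0<t_1<\cdots$ be the finitely many times at which a run or a round starts or ends. The rates are constant on each interval $[t_{i-1},t_i)$. Their integral over this interval is the $i$th task, which is $\rho$-bounded.

The live descendants of a run in $\mathcal R(t)$ lie in its middle copies. Also, two live runs of which neither is an ancestor of the other descend from opposite middle children of a run in $\mathcal R(t)$. Their regions are therefore vertex-disjoint. These observations have two consequences.

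(A) For each edge, at most one function $\chi_u$ with $u\in\mathcal R(t)$ changes along that edge.

(B) For each $x$, the runs $u\in\mathcal R(t)$ with $\chi_u(x)\ne0$ form a chain $u_1,\dots,u_k$, listed from the top down. We have $s_{u_1}=1$ and
$$s_{u_{i+1}}=s_{u_i}\big(1+\delta\sigma_{u_i}\chi_{u_i}(x)\big).$$
For $i=k$ the right side equals $v_t(x)$. If the chain is empty, then $v_t(x)=1$.

(iii) *The online cost.* Let $\zeta_j$ denote the duration, on its own clock, of a run of level $j$ that is allowed to finish. We claim that every deterministic online algorithm, from any initial point, has expected cost at least
$$\tfrac34\,\mathbb E\zeta_w. \tag{4.3}$$

To handle the truncation at $B$, define $\phi_0(y)=\min\{y,B\}$ for $y\ge0$, and
$$\phi_j(y)=\frac{\phi_{j-1}((1+\delta)y)+\phi_{j-1}((1-\delta)y)}2,\qquad
\psi_j(y)=\frac{\phi_{j-1}((1+\delta)y)-\phi_{j-1}((1-\delta)y)}2.$$
Each $\phi_j$ is concave, nondecreasing and $1$-Lipschitz. Therefore $\phi_j\le\phi_{j-1}$, $0\le\psi_j(y)\le\delta y$, and
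$$\phi_{j-1}((1+\delta\xi)y)\ge\phi_j(y)+\xi\psi_j(y)\qquad(|\xi|\le1).$$
Applying these inequalities along the chain in (B), we obtain
$$\min\{v_t(x),B\}\ge\phi_w(1)+\sum_{u\in\mathcal R(t)}\sigma_u(t)\,\chi_u(x)\,\psi_{j(u)}(s_u(t)), \tag{4.4}$$
where $j(u)$ is the level of $u$.

We have $\phi_w(1)=\mathbb E\min\{Z,B\}$, where $Z$ is a product of $w$ independent factors, each uniform on $\{1-\delta,1+\delta\}$. Here $\mathbb EZ=1$ and $\mathbb EZ^2=(1+\delta^2)^w\le B$. Since $\min\{Z,B\}\ge Z-Z^2/(4B)$, it follows that $\phi_w(1)\ge3/4$.

It remains to show that the expected gain from the sum in (4.4) is at most the expected switching cost. Consider a round $\gamma$ of a run $u$ of level $j$. Let $\sigma_\gamma$ be its sign and put $\chi_\gamma=\chi_u$. Define $g_\gamma(t)=\psi_j(s_u(t))$ while the round is in progress, and $g_\gamma(t)=0$ at all other times. By (4.2),
$$\int_0^\infty g_\gamma(t)\,\mathrm dt\le\delta a_j\le3^{j-1}. \tag{4.5}$$
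Let $x_i$ be the point at which the algorithm serves the $i$th task. The integral of the sum in (4.4) along the path of the algorithm equals
$$\sum_\gamma\sigma_\gamma\chi_\gamma(x_0)\int_0^\infty g_\gamma
+\sum_{i\ge1}\sum_\gamma\sigma_\gamma\big(\chi_\gamma(x_i)-\chi_\gamma(x_{i-1})\big)\int_{t_{i-1}}^\infty g_\gamma. \tag{4.6}$$

Reversing the sign $\sigma_\gamma$ changes neither the starting time of $\gamma$ nor anything before that time. It does not change $g_\gamma$ either. Indeed, once $\gamma$ has begun, the speed of $u$ and the possible discarding of $u$ during this round are determined by races of its ancestors that are already in progress. Those races have fixed lengths on the ancestors' clocks and use other signs.

By this symmetry, the first sum in (4.6) has expectation zero. For the same reason, the term $(i,\gamma)$ of the second sum contributes zero in expectation on the event that $\gamma$ starts at or after $t_i$. On that event, the first $i$ tasks do not depend on $\sigma_\gamma$.

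The only other nonzero terms belong to rounds in progress during the $i$th task. By (A) and (4.5), the sum of $\sigma_\gamma\chi_\gamma(\cdot)\int_{t_{i-1}}^\infty g_\gamma$ over these rounds changes by at most $1$ along every edge. Their total contribution for this $i$ is thus at least $-d(x_{i-1},x_i)$. Adding the switching cost proves (4.3).

(iv) *The duration.* At the end of a race of level $j$, the clock of the survivor shows $b_j-\lambda_j$, where
$$\lambda_j=\delta a_j\,|\sigma_1+\dots+\sigma_{N_j}|.$$
Let $\zeta',\zeta'',\zeta'''$ be the durations of the first child, the survivor and the last child. The survivor is selected by the signs of the race alone. Hence these three variables are independent copies of $\zeta_{j-1}$, and they are independent of $\lambda_j$. We have
$$\zeta_j=\zeta'+b_j+(\zeta''-b_j+\lambda_j)^++\zeta'''\ge\zeta'+\zeta''+\zeta'''+\lambda_j.$$
Thus $\zeta_j$ stochastically dominates $3^j+S_j$, where $S_j$ is a sum of independent variables containing $3^{j-i}$ copies of $\lambda_i$ for each $1\le i\le j$.

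By (4.1), the norm $\|\lambda_i\|_2=\delta b_i/\sqrt{N_i}$ satisfies
$$\frac{25\cdot3^{i-1}C_{i-1}}{m+i-1}\le\|\lambda_i\|_2\le\frac{50\cdot3^{i-1}C_{i-1}}{m+i-1}.$$
A sum of $N$ independent signs has fourth moment at most $3N^2$, so Hölder's inequality gives $\mathbb E\lambda_i\ge\|\lambda_i\|_2/\sqrt3$. Since $C_i-C_{i-1}\le4C_{i-1}/(m+i-1)$, we get $\mathbb E\lambda_i\ge3^i(C_i-C_{i-1})$. Therefore
$$\mathbb E\zeta_j\ge3^j+\mathbb ES_j\ge3^jC_j. \tag{4.7}$$
The quotient $C_i/(m+i)$ increases with $i$, so
$$\sum_{i=1}^j3^{j-i}\,\mathbb E\lambda_i^2\le500\Big(\frac{3^jC_j}{m+j}\Big)^2.$$
Since $b_{j+1}=3^jC_j/2$, inequality (2.4) yields
$$\Pr[\zeta_j<b_{j+1}]\le\mathrm e^{-(m+j)^2/4000}\qquad(0\le j<w). \tag{4.8}$$
For $j=0$ the event is empty.

(v) *The offline cost.* The offline player follows the root through $G_w$, according to a recursive rule. To follow a run of level $0$, it waits at the first terminal of the edge and crosses the edge when the run ends. To follow a run of positive level, it takes the side of the eventual survivor. It then follows the first child, the survivor and the last child through the three copies on that side. If the survivor ends before the race does, the player waits at the last terminal of the middle copy until the race is over.

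The player travels a distance $3^w$. By (B), the value of $v_t$ at its position is the clock speed of the run of level $0$ that it is following, or of the ended survivor at which it is waiting. The runs of level $0$ therefore contribute exactly $3^w$ to the integral of $v_t$.

In a run of level $j$, waiting contributes $(b_j-\lambda_j-\zeta'')^+$. Its expectation is at most $b_j\Pr[\zeta_{j-1}<b_j]$. By (4.8), the expected total contribution of waiting is at most
$$3^w\sum_{j=0}^{w-1}C_j\,\mathrm e^{-(m+j)^2/4000}=O(3^w),$$
with an absolute constant. Each rental rate is at most $v_t+B/\rho$. Including a return to the first terminal, the expected offline cost is thus at most
$$O(3^w)+(B/\rho)\,\mathbb E\zeta_w. \tag{4.9}$$

Finally, repeat the construction independently many times. The bound (4.3) applies to each repetition after conditioning on the earlier ones and on the random choices of the algorithm. The additive constant becomes negligible. From (4.3), (4.7) and (4.9), every competitive ratio is at least
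$$\frac{3/4}{O(1)/C_w+B/\rho}.$$
Since $C_w\ge(w/m)^3=10^{-6}w^{3/2}\eta^{1/2}$, the theorem follows. □

**Corollary 4.2.** *For all $n\ge2$ and $\rho\ge1$, with absolute implied constants,*
$$R(n,\rho)=\Theta\Big(\min\Big\{\rho,\ \ (\ln n)^{3/2}\sqrt{\ln\big(\mathrm e+\rho/(\ln n)^{3/2}\big)},\ \ (\ln n)^2\Big\}\Big).$$

*Proof.* The first and third upper bounds were noted in Section 2. Theorem 3.1 gives the second when $\rho\le n$. When $\rho>n$, the second expression is $\Omega(L^2)$, so the second bound follows from the third.

For the lower bound we may assume $n\ge6^4$, since $R(n,\rho)\ge1$. Put $w=\lfloor\log_6n\rfloor$ and $A=\ln(\mathrm e+\rho/\theta)$. If $A\le2$, Theorem 4.1 with $\eta=1$ gives $\Omega(\min\{\rho,\theta\})$, as required.

If $A>2$, take $\eta=\min\{A/2,w/4\}$. Then $w^{3/2}\eta^{1/2}=\Omega(\min\{\theta\sqrt A,L^2\})$, and
$$\rho\,\mathrm e^{-\eta}\ge\theta(\mathrm e^A-\mathrm e)\mathrm e^{-A/2}\ge\tfrac12\theta\sqrt A.$$
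Theorem 4.1 again gives the required bound. □

By Corollary 4.2, never moving is worst-case optimal up to a constant factor precisely when $\rho=O((\ln n)^{3/2})$. The next statement places no restriction on the tasks.

**Corollary 4.3.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for $n\ge2$ and $0<\varepsilon\le\varepsilon_0$. Let $\alpha(n,\varepsilon)$ be the infimum of the numbers $\alpha$ for which every $n$-point metric admits a randomized algorithm whose expected cost, on arbitrary tasks, is at most*
$$\alpha\,\mathrm{OPT}+\varepsilon\sum_i\max c_i+\beta,$$
*with $\beta$ independent of the sequence. Then*
$$\alpha(n,\varepsilon)=\Theta\Big((\ln n)^{3/2}\sqrt{\min\{\ln(1/\varepsilon),\ \ln n\}}\Big).$$

*Proof.* For the upper bound, put $\rho=\theta/\varepsilon^2$, ignore zero tasks, and add $(\max c_i)/\rho$ to every entry of $c_i$. The new tasks are $(\rho+1)$-bounded, and their offline optimum is $\mathrm{OPT}+\rho^{-1}\sum_i\max c_i$. Run the algorithm of Corollary 4.2 on them. Its ratio has the stated order. This ratio divided by $\rho$ is $O(\varepsilon^2\sqrt{\ln(1/\varepsilon)})$, which is at most $\varepsilon$ when $\varepsilon_0$ is small enough.

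For the lower bound, put $\rho=\theta/\sqrt\varepsilon$. On $\rho$-bounded tasks we have $\sum_i\max c_i\le\rho\,\mathrm{OPT}$. Hence
$$\alpha(n,\varepsilon)\ge R(n,\rho)-\theta\sqrt\varepsilon.$$
By Corollary 4.2, the first term has the stated order. For small $\varepsilon_0$, the second term is at most half of the first. □

Corollary 4.3 says that any fixed, sufficiently small allowance per task lowers the exponent of $\ln n$ from $2$ to exactly $3/2$.

## 5. Conclusion

The ratio between the largest and the smallest rental rate determines the worst case of additive multislope ski rental [9]. We have determined its effect on general metrical task systems, up to absolute constant factors and for every number of options. The unrestricted ratio $\Theta(\log^2n)$ requires rates that differ by a power of $n$. At smaller values of $\rho$, the governing quantity is $(\log n)^{3/2}$.

We have not optimized the constants, and we do not claim that the descent can be sampled in polynomial time. The lower bound concerns a particular family of metrics. Our results do not determine the optimal ratio on the line, which corresponds to additive switching costs with changing rental rates.
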